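# The Exact Price of Representative Client Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodular client selection methods such as UnionFL have two goals: each round's clients should represent the population in gradient space, and over time all clients should take part equally. This paper asks whether both can be guaranteed while the gradients change. Suppose $\kappa$ of $n=m\kappa$ clients are selected per round, and every ball containing $m$ clients must have a selected client within $\alpha$ times its radius of its center. For every $\alpha\ge3$, the smallest deviation from equal participation that can be guaranteed for all time is exactly $\frac1m\lceil (m-1)(\kappa+1)/2\rceil$ selections. No factor below 3 permits a bounded deviation in general. Protecting only balls of $(1+\varepsilon)m$ clients, with $\varepsilon\le1$, lowers the price to $\Theta(\varepsilon^{-1}\log(1+\varepsilon\kappa))$. One deterministic rule attains these optima, and it converges on smooth nonconvex problems without a bounded-bias assumption. Finally, for fixed $m$, bounded deviation requires $\Theta(n\log n)$ bits of information about past rounds. A union of previously selected sets is therefore insufficient for large $n$, whatever the look-back window.

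## I. Introduction

In Federated Learning (FL), a server trains a shared model by repeatedly asking a few clients to improve it on their own data [1]. When the data are heterogeneous, a random choice can miss a large group of similar clients altogether.

DivFL [2] responds by choosing, in round $k$, a set $S$ of $\kappa$ clients with small facility location cost
$$\bar G_k(S)=\sum_{i\in N}\min_{j\in S}d_k(i,j),\qquad d_k(i,j)=\|\nabla f_i(w_k)-\nabla f_j(w_k)\|. \tag{1}$$
Such a rule may select the same clients forever. Castillo, Kaya, Ye and Hashemi [3] proposed two remedies. SubTrunc rewards clients with high loss, and UnionFL penalizes overlap with the union of recently selected sets. Both are meant to make selection representative and participation fair. Neither property is proved, and the convergence bound in [3] retains an error floor determined by an assumed bound on the selection bias.

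We ask the question behind that design. *If every round must be representative, how equal can participation be, and what must the server remember?*

With fixed dissimilarities, one can cluster the clients once and rotate within each cluster. In FL the dissimilarities depend on the model, and hence on earlier selections. The most heavily used clients may come to form a cluster, and one of them must then be used again.

### A. Contributions

We introduce RotaFL, which groups nearby clients and takes the least-used member of each group. Its worst-case participation counts are optimal at every horizon and for every convex measure of inequality (Theorem 1). The matching lower bound comes from a single strongly convex instance. It also binds a server that knows the losses, plans ahead and randomizes.

We then compute the optimum (Theorem 2). At full proportionality it is $(1-\kappa/n)(\kappa+1)/2$ up to rounding, so it stays bounded as the population and the horizon grow. A constant amount of slack makes it logarithmic in $\kappa$.

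Next, we show that the information UnionFL uses is insufficient (Theorem 3). The obstruction applies to every rule that sees the past through one bit per client, whatever its window, regularizer or solver.

Lastly, bounded imbalance gives a convergence guarantee with no error floor (Theorem 4). Throughout, equity refers to participation. We make no claim about equal test accuracy.

### B. Related Works

Li, Liu and Ji [4] maximize a fixed submodular utility over many rounds under participation constraints. LongFed [5] combines facility location with virtual queues that target long-run frequencies. Both concern time averages of the selection objective, whereas we constrain every round.

Our notion of representation follows the fair clustering literature [6]–[8], and our grouping step is the Greedy Capture procedure of [7] in the form used in [8], [9]. Drawing a random member of each group gives representative sets with equal selection probabilities [9]; clustered sampling [10] is a related idea in FL. Under independent draws, however, counts drift apart like $\sqrt K$ over $K$ rounds. Kalaycı and Micha [11] construct sequences of representative panels in a metric that does not change.

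Choosing the least-used member of a group is the carpool rule of Fagin and Williams [12]. For arbitrary requests its long-run discrepancy is $\Theta(n)$, which is optimal among deterministic rules [13], [14]. Its dependence on the horizon was recently settled in [15]. These works give an $O(n)$ bound for our problem at full proportionality. We replace it by the exact value, which is of order $\kappa$. Comparing allocation rules by majorization is a known technique [16], and Deo-Campo Vuong [17] studies minimax optimality in this order for online allocation of indivisible resources. The comparison in Theorem 1 is of that kind. To our knowledge, the fixed FL instance, the exact and slack values, and the information bound are new.

Theorem 4 adapts known arguments. The use of bounded cumulative selection error appears in [18], [19], and the way of avoiding a dissimilarity assumption appears in [3], [20].

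## II. Preliminaries and Background

Let $N$ be a set of $n$ clients with losses $f_i$, and let $f=\frac1n\sum_i f_i$. In round $k=0,1,\dots$, the server selects a set $S_k$ of exactly $\kappa<n$ clients. Each takes $E$ stochastic gradient steps of size $\eta$ from $w_k$, and $w_{k+1}$ is the unweighted average of their results. Write $\rho=\kappa/n$ and $a^+=\max(a,0)$.

Our upper bounds allow $d_k$ to be any pseudometric, chosen adaptively and revealed before $S_k$. In particular, stale gradients may be used in (1). Let $B(i,r)$ be the set of clients within distance $r$ of client $i$ in the current round.

**Definition 1 (Representation).** A set $S$ is *$(\alpha,s)$-representative* if, for every client $i$, radius $r\ge0$ and integer $t\ge1$,
$$|B(i,r)|\ge ts\quad\Longrightarrow\quad |S\cap B(i,\alpha r)|\ge t .$$

Our lower bounds use only the case $t=1$. We assume that $s$ is an integer with $n/\kappa\le s\le n$. For smaller $s$, an isolated cluster would be owed more than its equal share.

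**Definition 2 (Imbalance).** Let $c_i(k)$ be the number of rounds before round $k$ in which client $i$ was selected. Put $q_i(k)=c_i(k)-\rho k$. The *imbalance* is $D_k=\max_i|q_i(k)|$.

**Definition 3 (Majorization).** For $c,x\in\mathbb Z^n$ with equal sums, write $c\prec x$ if $\sum_i(c_i-\ell)^+\le\sum_i(x_i-\ell)^+$ for all $\ell\in\mathbb Z$.

If $c\prec x$, then $\sum_i\varphi(c_i)\le\sum_i\varphi(x_i)$ for every convex $\varphi$, and the entries of $c$ lie between $\min x$ and $\max x$. The same holds for finitely supported integer random variables, with expectations in place of sums [21].

Representation controls the cost (1) in every round.

**Proposition 1 (Facility location cost).** *Let $S$ be $(3,s)$-representative, and let $T$ be any random nonempty set containing each client with probability at most $1/(2s)$. Then $\bar G_k(S)\le 6\,\mathbb E\,\bar G_k(T)$.*

*Proof.* Let $r_i$ be the least radius with $|B(i,r_i)|\ge s$. Client $i$ is within $3r_i$ of $S$. Fewer than $s$ clients are strictly closer to $i$ than $r_i$, so $T$ misses all of them with probability at least $1/2$. Sum over $i$. ∎

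For $s=n/\kappa$, the benchmark includes every equal-probability lottery over sets of $\kappa/2$ clients.

## III. RotaFL: Representative Selection with Rotation

### A. Forming the Groups

Begin each round with all clients unassigned. While at least $s$ remain, find a ball of smallest radius, centered at any client, that contains $s$ unassigned clients. Make $s$ of them a group. This produces $\lfloor n/s\rfloor\le\kappa$ disjoint groups. The following argument is standard [8], [9].

**Proposition 2.** *Every set that meets all the groups is $(3,s)$-representative.*

*Proof.* Suppose $|B(i,r)|\ge ts$. While fewer than $t$ groups meet this ball, it contains at least $s$ unassigned clients. The procedure therefore forms another group, of diameter at most $2r$. Eventually $t$ such groups meet $B(i,r)$, and each lies in $B(i,3r)$. ∎

### B. Choosing Within the Groups

> **Algorithm 1: RotaFL.** In each round $k$:
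> 1. Form the groups from $d_k$.
> 2. From each group, select a client with the smallest count $c_i(k)$.
> 3. Fill any remaining places with the unselected clients of smallest count.
> 4. Run the local steps, average the results, and update the counts.

Ties may be broken arbitrarily, for example by the marginal gains of DivFL or SubTrunc. For integers $y$, define
$$p(y)=\max\{\lfloor y/s\rfloor,\ y-n+\kappa\}. \tag{2}$$
The increments of $p$ lie in $\{0,1\}$. Also $p(0)=0$, $p(n)=\kappa$, and $p(y)\le\rho y$ for $0\le y\le n$.

**Proposition 3.** *For every set of the form $A=\{i:c_i(k)\ge\ell\}$, RotaFL satisfies $|S_k\cap A|\le p(|A|)$.*

*Proof.* If step 3 selects a member of $A$, then all of $N\setminus A$ is selected, so $|S_k\cap A|=\kappa-n+|A|$. Otherwise each selected member of $A$ has the smallest count in its group. That whole group then lies in $A$, so $|S_k\cap A|\le\lfloor |A|/s\rfloor$. ∎

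## IV. Theoretical Analysis

### A. Assumptions and Related Concepts

Two assumptions are used for convergence only.

**Assumption 1 (Smoothness and nonnegativity).** Each $f_i$ is nonnegative and has an $L$-Lipschitz gradient.

**Assumption 2 (Gradient noise).** Given the past, stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$. The set $S_k$ is chosen before the minibatches of round $k$ are drawn.

The worst case for participation is described by one sequence.

**Definition 4 (Extremal sequence).** Let $x^{(0)}=0\in\mathbb Z^n$. To obtain $x^{(k+1)}$, add $p(j)-p(j-1)$ to the $j$th entry of $x^{(k)}$ for each $j$, and sort in nonincreasing order. Put
$$D^*=\sup_k\max_j|x^{(k)}_j-\rho k| .$$

### B. Main Theoretical Results

**Theorem 1 (Optimality).**

*(a) For every sequence of pseudometrics, RotaFL selects $(3,s)$-representative sets, and $c(k)\prec x^{(k)}$ for all $k$.*

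*(b) Fix any finite $\alpha\ge1$, any $E\ge1$, and $0<\eta\le1/L$. There are nonnegative, $L$-smooth, $(L/4)$-strongly convex losses on $\mathbb R$ with the following property. With $w_0=1$, exact gradients and the dissimilarities (1), every sequence of $(\alpha,s)$-representative sets satisfies $x^{(k)}\prec c(k)$ for all $k$.*

Thus, for every $\alpha\ge3$, the best imbalance that can be guaranteed is $D^*$.

**Theorem 2 (The price).**

*(a) If $n=m\kappa$ and $s=m\ge2$, then*
$$D^*=\frac1m\left\lceil\frac{(m-1)(\kappa+1)}2\right\rceil .$$

*(b) Let $\rho\le1/2$ and $s=(1+\varepsilon)n/\kappa$ with $0<\varepsilon\le1$. Put $\Lambda=\varepsilon^{-1}\ln(1+\varepsilon\kappa)$. Then*
$$\Lambda/100\le D^*\le4\Lambda .$$
*Moreover, RotaFL satisfies $\big(\frac1n\sum_iq_i(k)^2\big)^{1/2}\le 2.5/\varepsilon$ for all $k$.*

*(c) For every $\alpha<3$ and all sufficiently large $m$ and $\kappa$, there are $n=m\kappa$ quadratic losses on $\mathbb R^2$ for which every sequence of $(\alpha,m)$-representative sets has $D_K=\Omega(K)$.*

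Enlarging the radius factor beyond 3 therefore gains nothing. Enlarging the protected group size by a constant factor reduces the price exponentially.

In the setting of part (a), $D^*\le(\kappa+1)/2$. Given $k$, the counts of RotaFL can thus be stored in $n\lceil\log_2(\kappa+2)\rceil$ bits. This order is necessary.

**Theorem 3 (Information about the past).** *Fix $m\ge2$. There is $c_m>0$ such that the following holds for all sufficiently large $n=m\kappa$. Let a deterministic rule choose $S_k=\Gamma_k(d_k,u_k)$, where $u_k$ is any function of the earlier rounds that takes at most $n^{c_mn}$ values. Suppose that, for some finite $\alpha$, its choices are $(\alpha,m)$-representative on every sequence of pseudometrics. Then for every $K$ there is a sequence of pseudometrics on which $D_K\ge K/n$.*

Once its random seed is fixed, UnionFL has this form. Its summary $u_k$ is the union of the sets in the look-back window, which takes at most $2^n$ values. For large $n$, it must therefore either violate representation or allow linear imbalance, under every window schedule and penalty weight.

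**Theorem 4 (Convergence).** *Let Assumptions 1 and 2 hold, with $f(w_0)>0$. Suppose that $\frac1n\sum_iq_i(k)^2\le R^2$ always holds, where $R\ge1$. For $K\ge R$, set*
$$\eta=\frac1{LE}\min\left\{\frac{\rho}{8(R^2K)^{1/3}},\ \sqrt{\frac{Lf(w_0)\kappa E}{\sigma^2K}}\right\}.$$
*Then*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le15\left(\frac{8Lf(w_0)}{\rho}+\frac{\sigma^2}{E}\right)\left(\frac RK\right)^{2/3}+38\,\sigma\sqrt{\frac{Lf(w_0)}{\kappa EK}} .$$

For RotaFL one may take $R=(\kappa+1)/2$ in the setting of Theorem 2(a), and $R=2.5/\varepsilon$ in that of Theorem 2(b). The guarantee in [3] is $O(K^{-1/2}+\gamma)$, where $\gamma$ is an assumed bias bound. Here there is no such term, and with exact gradients the rate is $O(K^{-2/3})$. We do not claim that the dependence on $\rho$ is optimal. All four theorems are proved in the Appendix.

## V. Worked Examples

The values in this section follow from the analysis; no training experiments are reported.

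For $n=8$, $\kappa=4$ and $s=2$, the extremal sequence reaches
$$x^{(3)}=(3,2,2,2,1,1,1,0),\qquad x^{(4)}=(3,3,3,2,2,1,1,1),\qquad x^{(5)}=x^{(3)}+\mathbf 1 .$$
Hence $D^*=3/2$, in agreement with Theorem 2(a).

The experiments in [3] use $n=100$ and $\kappa=10$. With $s=10$, RotaFL keeps every client within 5 selections of its equal share forever, and no representative rule can guarantee less. Choosing uniformly within each group instead gives counts with standard deviation $0.3\sqrt K$. With $s=20$, Lemma 2 below, applied with layer sizes $(20,40,40)$ and heights $(1.2,0.2,-0.8)$, gives $D^*\le2.1$.

## VI. Conclusion

Representation in every round is compatible with bounded imbalance, and RotaFL achieves the best possible bound. At full proportionality this requires more information about the past than a union of earlier selections provides.

The lower bounds are worst-case statements. The instance in Theorem 1(b) changes its geometry at very fine scales, and Theorem 3 is asymptotic for a fixed participation rate. It remains open whether one bit per client suffices under slack, and what the exact price is when clients are owed unequal shares.

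## Appendix

Each theorem is proved first. Any lemma it needs follows it.

### A. Proof of Theorem 1

Let $Y_k(\ell)=\sum_i(c_i(k)-\ell)^+$ for $\ell\in\mathbb Z$. For $A=\{i:c_i(k)\ge\ell\}$ we have
$$|A|=Y_k(\ell-1)-Y_k(\ell),\qquad Y_{k+1}(\ell)=Y_k(\ell)+|S_k\cap A|. \tag{3}$$
Define $Y_k^*$ in the same way from $x^{(k)}$. The first $y$ entries of $x^{(k)}$ receive exactly $p(y)$ increments, so
$$Y^*_{k+1}(\ell)=\Phi\big(Y_k^*(\ell-1),Y_k^*(\ell)\big),\qquad \Phi(a,b):=b+p(a-b). \tag{4}$$
Since $p$ has increments in $\{0,1\}$, the function $\Phi$ is nondecreasing in both integer arguments.

*(a)* Representation follows from Proposition 2. Proposition 3 and (3) give $Y_{k+1}(\ell)\le\Phi(Y_k(\ell-1),Y_k(\ell))$. Induction gives $Y_k\le Y_k^*$, which is the claim.

*(b)* Consider any history $H=(S_0,\dots,S_{k-1})$. Sort the clients by nonincreasing count and cut the list into consecutive blocks of size $s$, the last possibly incomplete. Put $\delta=1/(\alpha+2)$. Give each client $i$ of the $g$th block a position $z_i^H\in[g,g+\delta]$, chosen so that the sums over $\kappa$-subsets are distinct. Take the losses supplied by Lemma 1.

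Up to a common scale, a complete block has diameter at most $\delta$. Its distance from all other clients is at least $1-\delta>\alpha\delta$. A representative set must therefore meet every complete block.

Each set $A$ in (3) is an initial segment of the sorted list, so $|S_k\cap A|\ge\lfloor|A|/s\rfloor$. Also $|S_k\cap A|\ge\kappa-(n-|A|)$. Hence $Y_{k+1}(\ell)\ge\Phi(Y_k(\ell-1),Y_k(\ell))$, and induction gives $Y_k\ge Y_k^*$. ∎

**Lemma 1 (Realization).** *Let $0<\eta\le 1/L$. Assign to each finite history $H$ a vector $z^H\in\mathbb R^n$ whose sums over $\kappa$-subsets are distinct. There are nonnegative, $L$-smooth, $(L/4)$-strongly convex losses on $\mathbb R$ and scales $\epsilon_k>0$ such that, from $w_0=1$ and with exact gradients, every history $H$ of length $k$ leads to $d_k(i,j)=\epsilon_k|z_i^H-z_j^H|$.*

*Proof.* We construct $f_i'(w)=\frac L2w+\psi_i(w)$ with $\psi_i$ being $(L/4)$-Lipschitz. Put $a=1-\eta L/2\in[1/2,1)$. A local step maps $w$ to $aw-\eta\psi_i(w)$.

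Choose $\omega>1$ with $\omega^2a<1$. The intervals $I_t=(a^t/\omega,a^t\omega)$ are disjoint, and $aI_t=I_{t+1}$. Each $\psi_i$ will vanish outside $\bigcup_kI_{kE}$.

Suppose inductively that the models $w_H$ reached by histories of length $k$ are distinct points of $I_{kE}$. Choose $\delta_k>0$ so that the finitely many intervals $[w_H-\delta_k,w_H+\delta_k]$ are disjoint and lie in $I_{kE}$. On $I_{kE}$ define
$$\psi_i(w)=\epsilon_k\sum_{|H|=k} z_i^H\big(1-|w-w_H|/\delta_k\big)^+ .$$
This gives the required dissimilarities.

For small $\epsilon_k$, all slopes are at most $L/4$ in absolute value, and every first local step lands in $I_{kE+1}$. The remaining $E-1$ steps start at points where $\psi_i=0$. Selecting $S$ thus produces the model
$$a^Ew_H-a^{E-1}\frac{\eta\epsilon_k}{\kappa}\sum_{i\in S}z_i^H\in I_{(k+1)E}.$$
For small $\epsilon_k$ these points are distinct over all pairs $(H,S)$, which completes the induction.

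A sum of $(L/4)$-Lipschitz tents with disjoint supports is $(L/4)$-Lipschitz. Each $f_i$ is therefore smooth and strongly convex as claimed, and adding a constant makes it nonnegative. ∎

### B. Proof of Theorem 2

*(a), upper bound.* Apply Lemma 2 with $J=\kappa$, $n_j=jm$ and $\beta_j=b_j/m$, where $b_j$ is $(m-1)(\kappa+1-2j)/2$ rounded away from zero. Condition (i) holds with equality. The integers $b_j$ sum to zero, and consecutive ones differ by at least $m-1$. Two multiples of $1/m$ in $(\ell-1,\ell)$ differ by at most $(m-2)/m$, so (ii) holds.

Now $b_1=-b_\kappa=\lceil(m-1)(\kappa-1)/2\rceil$. By (6), $D^*\le(b_1+m-1)/m$, which is the stated value.

*(a), lower bound.* Here $p(y)=\lfloor y/m\rfloor$ for $0\le y\le n$. Each step therefore increments the last entry in each of $\kappa$ consecutive blocks of length $m$.

Let $T_g(k)$ be the sum of the first $gm$ entries of $x^{(k)}$, minus $gk$. Sorting cannot decrease a prefix sum, so $T_g(k)$ is nondecreasing in $k$. It is an integer, and it is bounded by the upper bound just proved. Hence all $T_g$ are eventually constant.

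From then on, the first $gm$ entries are already the $gm$ largest before sorting, for every $g$. Sorting thus acts within blocks, and each block evolves by incrementing its smallest entry. Eventually the entries within each block differ by at most one, and they remain so.

For large $k$, block $g$ then has sum $k+t_g$ for a fixed integer $t_g$. Its extreme entries are the floor and ceiling of $(k+t_g)/m$. Choose a large $k$ with $k+t_{g+1}\equiv1\pmod m$. Since $x^{(k)}$ is sorted,
$$\frac{k+t_g}{m}\ge\left\lceil\frac{k+t_{g+1}}m\right\rceil=\frac{k+t_{g+1}+m-1}{m}.$$
So $t_g-t_{g+1}\ge m-1$, and therefore $\max(t_1,-t_\kappa)\ge\lceil(m-1)(\kappa-1)/2\rceil$.

When $k+t_1\equiv1\pmod m$, the largest entry exceeds $\rho k$ by $(t_1+m-1)/m$. When $k+t_\kappa\equiv-1\pmod m$, the smallest falls short by $(-t_\kappa+m-1)/m$. One of these reaches the stated value.

*(b), upper bounds.* Note that $\ln2\le\Lambda\le\kappa$. Set $A_0=0$ and $A_j=\lfloor(1+\varepsilon)A_{j-1}\rfloor+1$. Let $J$ be the first index with $sA_J\ge n$, and put $n_j=\min(sA_j,n)$. Condition (i) holds because
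$$\lfloor(n_j-1)/s\rfloor\le A_j-1\le(1+\varepsilon)A_{j-1}=\rho n_{j-1}.$$
Take heights $\beta_j$ with unit spacing and weighted mean zero. Then (ii) holds and $|\beta_j|\le J-1$, so (6) gives $D^*\le J$.

We have both $A_j\ge A_{j-1}+1$ and $A_j\ge(1+\varepsilon)A_{j-1}$. Averaging these gives
$$1+\varepsilon A_j\ge(1+\varepsilon/2)(1+\varepsilon A_{j-1}).$$
Since $A_{J-1}<\kappa$ and $\ln(1+\varepsilon/2)\ge0.4\varepsilon$, it follows that $J\le1+2.5\Lambda\le4\Lambda$.

For the mean square, let $Z=J-j$ with probability $a_j/n$. For $1\le t\le J$,
$$\Pr(Z\ge t)=n_{J-t}/n\le(1+\varepsilon)^{1-t}.$$
Consequently
$$\frac1n\sum_ja_j\beta_j^2=\operatorname{Var}Z\le\sum_{t\ge1}(2t-1)(1+\varepsilon)^{1-t}=\frac{(1+\varepsilon)(2+\varepsilon)}{\varepsilon^2}\le\frac6{\varepsilon^2}.$$
Now (7) and Theorem 1(a) bound the mean square by $6.25/\varepsilon^2$.

*(b), lower bound.* If $\kappa<16$, the first round gives $D^*\ge1-\rho\ge1/2\ge\Lambda/100$. Assume $\kappa\ge16$, and put
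$$\delta=\max(\varepsilon,16/\kappa)\le1,\qquad \lambda=8\ln(1+\delta).$$
Let $\phi_j=\exp(\lambda(x_j^{(k)}-\rho k))$, $\phi_{n+1}=0$ and $\Psi_k=\sum_j\phi_j$. The $\phi_j$ are nonincreasing and $p(y)\ge y/s-1$. Summation by parts gives
$$\sum_j\big(p(j)-p(j-1)\big)\phi_j=\sum_{y=1}^np(y)(\phi_y-\phi_{y+1})\ge\Psi_k/s-\phi_1 .$$
Therefore
$$e^{\lambda\rho}\Psi_{k+1}\ge\Psi_k+(e^\lambda-1)\big(\Psi_k/s-e^{\lambda D^*}\big).$$
The supremum $\bar\Psi=\sup_k\Psi_k$ is finite and at least $\Psi_0=n$. Taking suprema and rearranging,
$$e^{\lambda D^*}\ge\bar\Psi\left(\frac1s-\frac{e^{\lambda\rho}-1}{e^\lambda-1}\right). \tag{5}$$
Since $\sinh(\lambda\rho/2)\le\rho\sinh(\lambda/2)$, the last fraction is at most $\rho e^{-\lambda(1-\rho)/2}\le\rho(1+\delta)^{-2}$. Also $1/s\ge\rho/(1+\delta)$. Using $\kappa\delta\ge16$, (5) yields
$$e^{\lambda D^*}\ge\frac{\kappa\delta}{(1+\delta)^2}\ge\frac{\kappa\delta}4\ge\sqrt{\kappa\delta},\qquad\text{so}\qquad D^*\ge\frac{\ln(\kappa\delta)}{16\delta}.$$
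If $\delta=\varepsilon$, this is at least $\Lambda/32$. If $\delta=16/\kappa$, it is at least $\kappa/100\ge\Lambda/100$.

*(c)* Take a regular $2t$-gon with unit sides. Choose $t$ odd and so large that vertices three or more steps apart are at distance greater than $\alpha$. Let $\kappa\ge t$ and $m>4t$.

Place $\lfloor m/2\rfloor$ *heavy* clients at each even vertex and one *light* client at each odd vertex. Place all other clients far away. If $z_i$ is the position of client $i$, the losses $\frac12\|w-z_i\|^2$ give $d_k(i,j)=\|z_i-z_j\|$ in every round.

The unit ball around a light client contains at least $m$ clients, so some selected client is at most two steps from it. A selected heavy client serves two light clients in this way, and a selected light client serves three. If $h$ heavy and $l$ light clients are selected, then $2h+3l\ge t$. Since $t$ is odd, this forces $h+2l\ge(t+1)/2$.

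Under equal participation, the average of $h+2l$ would be $(t\lfloor m/2\rfloor+2t)/m\le t/2+2t/m$. Hence
$$\sum_{i\text{ heavy}}q_i(K)+2\sum_{i\text{ light}}q_i(K)\ge\left(\frac12-\frac{2t}m\right)K,$$
and $D_K=\Omega(K)$. ∎

The lemma used above compares $x^{(k)}$ with a profile of flat layers that rises at speed $\rho$.

**Lemma 2 (Moving barrier).** *Let $0=n_0<n_1<\dots<n_J=n$ be integers, let $a_j=n_j-n_{j-1}$, and let $\beta_1>\dots>\beta_J$ satisfy $\sum_ja_j\beta_j=0$. Assume that*

*(i) $\lfloor(n_j-1)/s\rfloor\le\rho n_{j-1}$ for all $j$;*

*(ii) for all integers $k\ge0$ and $\ell$, at most one of the numbers $\beta_j+\rho k$ lies in $(\ell-1,\ell)$.*

*Then, for all $i$ and $k$,*
$$\lfloor\beta_J+\rho k\rfloor\le x_i^{(k)}\le\lceil\beta_1+\rho k\rceil, \tag{6}$$
$$\frac1n\sum_i(x_i^{(k)}-\rho k)^2\le\frac1n\sum_ja_j\beta_j^2+\frac14. \tag{7}$$

*Proof.* Put $\bar Y_k(\ell)=\sum_ja_j(\beta_j+\rho k-\ell)^+$. We show by induction that $Y_k^*\le\bar Y_k$. The case $k=0$ is Jensen's inequality.

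Fix $k$ and $\ell$. Let $j$ be the first index with $\beta_j+\rho k<\ell$, or $j=J$ if there is none. Earlier layers have height at least $\ell$. By (ii), later layers have height at most $\ell-1$. These two facts give, respectively,
$$\bar Y_{k+1}(\ell)\ge\bar Y_k(\ell)+\rho n_{j-1}, \tag{8}$$
$$\bar Y_{k+1}(\ell)\ge\bar Y_k(\ell-1)-(1-\rho)n_j. \tag{9}$$

Let $y=Y_k^*(\ell-1)-Y_k^*(\ell)$. If $y<n_j$ and $p(y)=\lfloor y/s\rfloor$, then (i) gives $p(y)\le\rho n_{j-1}$. The induction step follows from (4) and (8).

Otherwise, either $y\ge n_j$, in which case $y-p(y)\ge(1-\rho)y$, or $y-p(y)=(1-\rho)n$. In both cases $y-p(y)\ge(1-\rho)n_j$. Since $Y^*_{k+1}(\ell)=Y_k^*(\ell-1)-(y-p(y))$, the step follows from (9).

At $\ell=\lceil\beta_1+\rho k\rceil$ we have $\bar Y_k(\ell)=0$, so no entry exceeds $\ell$. At $\ell=\lfloor\beta_J+\rho k\rfloor$ we have $\bar Y_k(\ell)=\sum_i(x_i^{(k)}-\ell)$, so no entry is below $\ell$. This proves (6).

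Finally, draw $j$ with probability $a_j/n$, and round $\beta_j+\rho k$ at random to a neighboring integer $X$, preserving its mean. Then $\mathbb EX=\rho k$ and $n\,\mathbb E(X-\ell)^+=\bar Y_k(\ell)$ for all integers $\ell$. The left side of (7) is therefore at most $\operatorname{Var}X$. Rounding adds at most $1/4$ to the variance. ∎

### C. Proof of Theorem 3

An *equipartition* divides $N$ into $\kappa$ groups of size $m$. We present it as the pseudometric equal to 0 within groups and 1 between them. Every representative set is then a *transversal*, meaning that it has one client in each group. Write $z_S=\mathbf 1_S-\rho\mathbf 1$, so that $q(K)=\sum_{k<K}z_{S_k}$.

Fix a round $k$ and a summary value $u$ that can occur under such inputs. The map $\Gamma_k(\cdot,u)$ assigns a transversal to every equipartition. Let $P_k$ be the union, over these $u$, of the corresponding sets in Lemma 3. Its volume is at most $1/4$. By averaging, some $\theta\in[0,1]^n$ belongs to at most $K/4$ of the sets $P_0,\dots,P_{K-1}$.

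If $\theta\notin P_k$, then whatever the current summary is, some equipartition forces $\langle\theta,z_{S_k}\rangle>1$. Present that one.

If $\theta\in P_k$, present consecutive blocks in the order of $\theta$. Each selected coordinate differs from its block's mean by at most the range of $\theta$ on that block. These ranges sum to at most 1, so $\langle\theta,z_{S_k}\rangle\ge-1$.

Since $\sum_iq_i(K)=0$, we obtain
$$\frac K2\le\langle\theta,q(K)\rangle=\Big\langle\theta-\tfrac12\mathbf 1,\,q(K)\Big\rangle\le\frac n2D_K .\qquad∎$$

**Lemma 3 (Small volume).** *Fix $m\ge2$. There is $c_m>0$ such that the following holds for all large $n=m\kappa$. For any map $\Gamma$ assigning a transversal to each equipartition, the set*
$$P=\{\theta\in[0,1]^n:\ \langle\theta,z_{\Gamma(\pi)}\rangle\le1\text{ for every equipartition }\pi\}$$
*has volume at most $\frac14n^{-c_mn}$.*

*Proof.* The set $P$ is convex and contains a neighborhood of the center of the cube. Let $\bar\theta$ be its centroid. We find linearly many independent directions in which $P$ is thin.

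*Step 1: equipartitions adapted to the centroid.* Sort the clients by $\bar\theta$ and cut them into $\lfloor\kappa/2\rfloor$ blocks of size $2m$, followed by one block of size $m$ if $\kappa$ is odd. Call an equipartition *adapted* if it is obtained by halving each large block.

A transversal $S$ of an adapted equipartition has two members in each large block and one in the small block. Comparing with block means as above gives
$$|\langle\bar\theta,z_S\rangle|\le2. \tag{10}$$
A uniformly random halving separates two given clients with probability $m/(2m-1)\le2/3$. Under independent halvings, any fixed set is therefore a transversal with probability at most
$$(2/3)^{\lfloor\kappa/2\rfloor}<e^{-\kappa/10}\qquad(\kappa\ge2). \tag{11}$$

*Step 2: few sets lie near a subspace.* Choose $\delta\in(0,1/4)$, depending only on $m$, with $(em/(16\delta^2))^{16\delta^2}\le e^{1/20}$. Put $r=\lfloor\kappa/(20\ln(3/\delta))\rfloor$. Let $V$ be a subspace of dimension less than $r$. Call a $\kappa$-set $S$ *close* if $\operatorname{dist}(z_S,V)\le\delta\sqrt\kappa$.

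The ball of radius $\sqrt\kappa$ in $V$ has a $\delta\sqrt\kappa$-net of size at most $(3/\delta)^r\le e^{\kappa/20}$. Since $\|z_S\|\le\sqrt\kappa$, each close set has $z_S$ within $2\delta\sqrt\kappa$ of a net point. Two sets that share a net point satisfy
$$|S\triangle S'|=\|z_S-z_{S'}\|^2\le a:=16\delta^2\kappa .$$
At most $\sum_{j\le a}\binom nj\le(en/a)^a\le e^{\kappa/20}$ sets thus share a net point, and at most $e^{\kappa/10}$ sets are close. By (11), some adapted equipartition has no close transversal.

*Step 3: a large determinant.* Apply Step 2 repeatedly, with $V$ the span of the vectors found so far. This gives adapted equipartitions $\pi_1,\dots,\pi_r$ such that each $z_j=z_{\Gamma(\pi_j)}$ is farther than $\delta\sqrt\kappa$ from the span of its predecessors.

Their Gram determinant is at least $(\delta^2\kappa)^r$. By the Cauchy–Binet formula, the matrix with rows $z_j$ has an $r\times r$ minor of absolute value at least $2^{-n/2}(\delta\sqrt\kappa)^r$.

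*Step 4: the volume.* The functions $F_j(\theta)=1-\langle\theta,z_j\rangle$ are nonnegative on $P$. By (10), each has mean at most 3 on $P$. By Markov's inequality, at least half of $P$ is mapped into the simplex $\{F_j\ge0,\ \sum_jF_j\le6r\}$, whose volume is $(6r)^r/r!\le(6e)^r$.

Fix the $n-r$ coordinates outside the minor and change variables in the other $r$. Integrating over the fixed coordinates gives
$$\operatorname{vol}P\le2^{1+n/2}\left(\frac{6e}{\delta\sqrt\kappa}\right)^r .$$
For fixed $m$, both $r$ and $\kappa$ are $\Theta(n)$. The right side is $\exp(-\Omega(n\log n))$, as required. ∎

### D. Proof of Theorem 4

Put $h=\eta E$ and $\chi=R/\rho\ge1$. The step size and $K\ge R$ give
$$Lh\le Lh\chi\le\tfrac18(R/K)^{1/3}\le\tfrac18 .$$
Let $M(w)^2=\frac1n\sum_i\|\nabla f_i(w)\|^2$. By Assumption 1, $M$ is $L$-Lipschitz and $M(w)^2\le2Lf(w)$.

Define
$$Q_k(w)=\frac1\kappa\sum_iq_i(k)\nabla f_i(w),\qquad v_k=w_k+hQ_k(w_k).$$
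Then $v_0=w_0$. By Cauchy–Schwarz, $\|Q_k(w)\|\le\chi M(w)$ and $Q_k$ is $\chi L$-Lipschitz. In particular $M(w_k)\le M(v_k)+Lh\chi M(w_k)$, so $M(w_k)^2\le8Lf(v_k)$. Hence $C_k:=M(w_k)/\sqrt\rho+\sigma/\sqrt E$ satisfies
$$C_k^2\le16Lf(v_k)/\rho+2\sigma^2/E. \tag{12}$$

Let $\mathbb E_k$ condition on everything up to the choice of $S_k$, and write $|X|_k=(\mathbb E_k\|X\|^2)^{1/2}$. The update is
$$w_{k+1}=w_k-h\Big(\frac1\kappa\sum_{i\in S_k}\nabla f_i(w_k)+e_k+\xi_k\Big).$$
Here $e_k$ is the average of $\nabla f_i(w_{k,\tau}^{(i)})-\nabla f_i(w_k)$ over the local iterates $w_{k,\tau}^{(i)}$, with $i\in S_k$ and $0\le\tau<E$. The averaged noise $\xi_k$ satisfies $\mathbb E_k\xi_k=0$ and $|\xi_k|_k^2\le\sigma^2/(\kappa E)$.

The local displacement $\delta_i=\max_{\tau\le E}|w_{k,\tau}^{(i)}-w_k|_k$ satisfies
$$\delta_i\le h\|\nabla f_i(w_k)\|+Lh\delta_i+h\sigma/\sqrt E .$$
Also $\frac1\kappa\sum_{i\in S_k}\|\nabla f_i(w_k)\|\le M(w_k)/\sqrt\rho$. It follows that $|w_{k+1}-w_k|_k\le2hC_k$ and $|e_k|_k\le2LhC_k$.

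The selection bias telescopes, because $Q_{k+1}-Q_k=\frac1\kappa\sum_{i\in S_k}\nabla f_i-\nabla f$. Thus
$$v_{k+1}=v_k-h\big(\nabla f(v_k)+b_k+\xi_k\big),$$
where
$$b_k=\nabla f(w_k)-\nabla f(v_k)+e_k-Q_{k+1}(w_{k+1})+Q_{k+1}(w_k).$$
The preceding bounds give $|b_k|_k\le Lh\chi C_k+2LhC_k+2Lh\chi C_k\le5Lh\chi C_k$.

Apply smoothness, the inequality $-\langle g,b\rangle\le\frac14\|g\|^2+\|b\|^2$, and $\frac32Lh\le\frac14$. This gives
$$\mathbb E_kf(v_{k+1})\le f(v_k)-\frac h2\|\nabla f(v_k)\|^2+\frac{5h}4|b_k|_k^2+\frac{3Lh^2\sigma^2}{2\kappa E}.$$
We also have $\|\nabla f(w_k)\|^2\le2\|\nabla f(v_k)\|^2+2(Lh\chi C_k)^2$. The terms involving $C_k$ then total at most $32h(Lh\chi C_k)^2$. By (12),
$$\mathbb E_kf(v_{k+1})\le(1+\zeta)f(v_k)-\frac h4\|\nabla f(w_k)\|^2+\nu, \tag{13}$$
where
$$\zeta=\frac{512(Lh)^3R^2}{\rho^3}\le\frac1K,\qquad \nu=\frac{64L^2h^3\chi^2\sigma^2}{E}+\frac{3Lh^2\sigma^2}{2\kappa E}.$$

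Dropping the gradient term in (13) shows that $\mathbb Ef(v_k)\le e\,(f(w_0)+K\nu)$ for $k\le K$. Summing (13) and using $f\ge0$ and $4(1+e)<15$, we get
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(w_k)\|^2\le15\left(\frac{f(w_0)}{hK}+\frac\nu h\right).$$
By the choice of $\eta$,
$$\frac{f(w_0)}{hK}\le\frac{8Lf(w_0)}\rho\Big(\frac RK\Big)^{2/3}+\sigma\sqrt{\frac{Lf(w_0)}{\kappa EK}},\qquad \frac\nu h\le\frac{\sigma^2}E\Big(\frac RK\Big)^{2/3}+\frac32\sigma\sqrt{\frac{Lf(w_0)}{\kappa EK}} .$$
Substituting these bounds completes the proof. ∎
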